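# The cost of solving a monotone linear complementarity problem from a nearly correct starting basis

Claude

*Autonomous unpublished manuscript*

A nearly correct starting basis should make a linear complementarity problem cheaper to solve. We determine, up to one logarithmic factor, how much of the starting tableau must still be read. Let the problem be monotone and of order $n$, and let the symmetric part of its matrix have rank at most $r$. Suppose its solution is unique and nondegenerate, with a basis that differs from the starting basis in at most $k$ indices. A randomized algorithm then finds the exact solution after reading an expected $O(n(k^2\log(en/k)+r))$ entries. For $k\geqslant48$ and $n\geqslant256$, every randomized algorithm must read $\Omega(n\min\{n,k^2+r\})$ entries in the worst case, and the quadratic term is needed already for linear programs. Computation on the entries read is not charged, and our algorithm inspects $n^{O(k)}$ index sets. As an application we settle the dependence on the support size of the number of payoff queries needed to solve a zero-sum game.

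*Key words:* Linear complementarity problem, starting basis, pivoting algorithm, query complexity, zero-sum game.

## 1. Introduction

For an $n\times n$ matrix $M$ and an $n$-vector $q$, the *linear complementarity problem* LCP$(q,M)$ asks for a solution of

$$w=Mz+q,\qquad z\geqslant0,\qquad w\geqslant0,\qquad z^{\mathrm T}w=0. \tag{1.1}$$

The problem is *monotone* if $M+M^{\mathrm T}$ is positive semidefinite. Convex quadratic programs give monotone problems. Linear programs and zero-sum games give problems with $M+M^{\mathrm T}=0$.

Such problems often arrive in a sequence, as in the method of Mathiesen [15], and the solution of one then suggests where to look for that of the next. Lemke's algorithm [13] starts at a fixed point and can take exponentially many steps (Murty [16]). Talman and Van der Heyden [18] and Kremers and Talman [12] therefore designed algorithms that start at a point of the user's choice. The latter authors expect few steps from a good start, but give no bound. Sensitivity analysis tells when the old basis is still exactly right (see, for example, Derval et al. [7]). It leaves open what a basis is worth when it is wrong in a few unknown places.

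We answer this question in terms of the information that an algorithm needs. A pivot step uses one row and one column of the tableau, so we count the entries of the starting tableau that are read. Let $k$ bound the number of indices at which the starting basis is wrong, with degenerate indices counted as wrong, and let $r$ bound the rank of $M+M^{\mathrm T}$. We show that for solvable monotone problems, with $k$ and $n$ above fixed constants, the worst-case cost is

$$n\cdot\min\{n,\ k^2+r\}$$

up to a factor $O(\log(en/k))$.

Thus a linear program can be re-solved exactly from $O(k^2\log(en/k))$ rows and columns, whatever the size or conditioning of its data. On the other hand, no pivoting algorithm that sees one row and one column per step can guarantee fewer than order $\min\{n,k^2\}$ steps, even with randomization and unlimited computation. For positive definite problems, a basis with two wrong indices may save no more than a constant factor. The upper bound concerns information only, as our algorithm runs in polynomial time only for fixed $k$.

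The closest earlier work is on payoff queries in $n\times n$ zero-sum games. In general, order $n^2$ entries are needed (Fearnley and Savani [8]), but a strict saddle point can be found from $O(n)$ entries (Bienstock et al. [3]). Maiti, Boczar, Jamieson and Ratliff [14] consider games in which at most $k$ strategies of each player are used in equilibria. They find all equilibria from $O(nk^5\operatorname{polylog}n)$ entries and prove a lower bound of order $nk$. These are the best bounds known to us, and our results show that the correct exponent of $k$ is two. The sampling methods of Clarkson [5] and of Grigoriadis and Khachiyan [11] depend instead on a small dimension and on a coarse accuracy, respectively.

Our algorithm takes from [14] the idea of eliminating candidate supports in random rounds. The new element is a test that eliminates a candidate without reading its own submatrix. The lower bound is inspired by the pointer functions of Göös, Pitassi and Watson [10] and by the hidden certificates of Aaronson, Ben-David and Kothari [1] and Ambainis, Kokainis and Kothari [2]. To build such a function into a linear program we use polynomial secret sharing (Shamir [17], Blakley and Meadows [4]).

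Section 2 defines the model and states the main theorem. Section 3 gives the algorithm, and Section 4 the lower bound for linear programs. Section 5 treats quadratic programs, games and pivoting algorithms.

## 2. The distance to a solution

Suppose a complementary starting basis is given. A principal pivot transformation (see Cottle, Pang and Stone [6]) turns it into the basis in which all $w$-variables are basic. The transformation only interchanges $z_j$ and $w_j$ for certain $j$. It leaves the form $z^{\mathrm T}w$ unchanged, and hence preserves monotonicity and the rank of $M+M^{\mathrm T}$. We therefore take $(q,M)$ to be the starting tableau. The vector $q$ is given, and the entries of $M$ have to be read.

For a linear program with starting tableau $\max\{p^{\mathrm T}\xi\mid A\xi\leqslant b,\ \xi\geqslant0\}$ we have

$$M=\begin{pmatrix}0&A^{\mathrm T}\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-p\\b\end{pmatrix}. \tag{2.1}$$

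We write $[n]=\{1,\dots,n\}$ and $w(z)=Mz+q$.

**Definition 2.1.** The *essential set* $E$ of a solvable problem consists of the indices $j$ such that $w_j(z)=0$ for every solution $z$.

If the solution is unique and nondegenerate, meaning that $z+w(z)>0$, then $E$ is the set of indices at which its basis differs from the starting basis.

Monotonicity enters through one inequality. For all $z$ and $z'$, expanding $(z-z')^{\mathrm T}(w(z)-w(z'))\geqslant0$ gives

$$z'^{\mathrm T}w(z)+z^{\mathrm T}w(z')\leqslant z^{\mathrm T}w(z)+z'^{\mathrm T}w(z'). \tag{2.2}$$

The following consequences are standard.

**Lemma 2.1.** *Let* LCP$(q,M)$ *be monotone and solvable.*

(i) *There is a solution $z^*$ with $\operatorname{supp}z^*\subseteq E$ and $w_j(z^*)>0$ for all $j\notin E$.*

(ii) *If $z$ is a nondegenerate solution with support $T$ and $M_{TT}$ is nonsingular, then $z$ is the only solution and $E=T$.*

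**Proof.** For two solutions $z$ and $z'$, (2.2) gives $z'^{\mathrm T}w(z)=z^{\mathrm T}w(z')=0$. The solution set is therefore convex, and (i) follows by averaging. In (ii), these equations force $\operatorname{supp}z'\subseteq T$ and $w_T(z')=0$, so that $z'=z$. □

**Definition 2.2.** Consider the solvable monotone problems of order $n$ with $|E|\leqslant k$ and $\operatorname{rank}(M+M^{\mathrm T})\leqslant r$. The number $Q(n,k,r)$ is the least $t$ for which some randomized algorithm, on each of these problems, reads at most $t$ entries of $M$ and returns a solution with probability at least $\frac23$.

The entries may be chosen adaptively, and there is no restriction on the computation between reads.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for $n\geqslant256$, $48\leqslant k\leqslant n$ and $0\leqslant r\leqslant n$,*

$$c\,n\min\{n,\ k^2+r\}\ \leqslant\ Q(n,k,r)\ \leqslant\ C\,n\min\{n,\ k^2\log(en/k)+r\}.$$

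*The upper bound holds for all $1\leqslant k\leqslant n$. The lower bound holds even for problems with rational data and a unique nondegenerate solution.*

The proof is completed in Section 5.

## 3. The algorithm

The algorithm first determines $S=M+M^{\mathrm T}$ by Cholesky factorization with diagonal pivoting. It starts by reading the diagonal. Suppose that the rows of $S$ in a set $I$ are known and that $S_{II}$ is nonsingular. The matrix

$$S-S_{\cdot I}S_{II}^{-1}S_{I\cdot}$$

is positive semidefinite, and its diagonal can be computed. If the diagonal vanishes, so does the matrix, and $S$ is known. Otherwise an index with a positive diagonal entry is added to $I$. In this way $S$ is found from the diagonal and at most $r$ rows and $r$ columns of $M$.

From then on, $z^{\mathrm T}w(z)=\frac12z^{\mathrm T}Sz+q^{\mathrm T}z$ can be evaluated for any $z$ without further reading. The algorithm maintains a set $R$ of indices whose rows and columns have been read, and asks which sets could still be $E$.

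**Definition 3.1.** A set $T\subseteq[n]$ is *alive for $R$* if there is a vector $z\geqslant0$, called a *witness*, such that

(a) $\operatorname{supp}z\subseteq T$ and $\operatorname{supp}z\not\subseteq R$;

(b) $z^{\mathrm T}w(z)\leqslant0$;

(c) $w_j(z)\geqslant0$ for $j\in R$, and $w_j(z)>0$ for $j\in R\setminus T$.

Whether $T$ is alive depends only on $q$, $S$ and the rows in $R$. In particular, $M_{TT}$ need not be known. A set that is alive for $R$ is also alive for every subset of $R$. If no solution has its support in $R$, then $E$ is alive, with the vector $z^*$ of Lemma 2.1 as a witness.

The next lemma says that, of any two candidates, at least one is eliminated by reading the other.

**Lemma 3.1.** *For any sets $R,T,T'$, it is impossible that $T$ is alive for $R\cup T'$ and $T'$ is alive for $R\cup T$.*

**Proof.** Let $z$ and $z'$ be the respective witnesses. Since $w(z)$ is nonnegative on $T'$, we have $z'^{\mathrm T}w(z)\geqslant0$. Likewise $w(z')$ is nonnegative on $T$. By (a), $z_j>0$ for some $j\in T\setminus T'$, and by (c) we have $w_j(z')>0$ for this $j$. Hence $z^{\mathrm T}w(z')>0$. The left side of (2.2) is thus positive, while by (b) the right side is not. □

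The steps of the algorithm are as follows. Neither $k$ nor $r$ has to be known.

*Step 0.* Determine $S$. Set $R=\emptyset$ and $K=1$.

*Step 1.* If there is a solution with support in $R$, return it. This can be decided from $q$ and the columns in $R$.

*Step 2.* Let $\mathscr A$ be the collection of sets of at most $K$ indices that are alive for $R$. If $\mathscr A$ is empty, double $K$ and repeat this step.

*Step 3.* Draw $T'$ uniformly from $\mathscr A$ and read its rows and columns. Replace $R$ by $R\cup T'$ and go to Step 1.

**Theorem 3.1.** *Let the problem be monotone and solvable, with $|E|\leqslant k$, where $1\leqslant k\leqslant n$, and with $\operatorname{rank}S\leqslant r$. The algorithm always returns a solution. Besides the diagonal, it reads an expected $O(k^2\log(en/k)+r)$ rows and columns.*

**Proof.** The set $E$ is alive whenever Step 2 is reached, so $K$ is not doubled once $K\geqslant k$. By (a), each execution of Step 3 enlarges $R$. Hence the algorithm stops, and it does so with a solution. The bound is trivial for $k>n/2$, so we may assume that $K<2k\leqslant n$ throughout.

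Fix a value of $K$. By Lemma 3.1, at most half of the ordered pairs $(T,T')$ in $\mathscr A\times\mathscr A$ have the property that $T$ is alive for $R\cup T'$. Step 3 therefore leaves a collection of expected size at most $|\mathscr A|/2$.

Initially $|\mathscr A|\leqslant(en/K)^K$. So the probability of more than $i$ executions of Step 3 with this $K$ is at most $2^{-i}(en/K)^K$. Their expected number is then at most $K\log_2(en/K)+3$, and each reads at most $K$ rows and $K$ columns. Summing over the powers of two $K<2k$ and adding the cost of Step 0 gives the bound. □

When $M$ is skew-symmetric, a solvable problem has a solution with $z+w(z)>0$ (Goldman and Tucker [9]), so we can take $\operatorname{supp}z^*=E$. In Step 1 we may then insist on a solution with $w_j>0$ for all $j\notin R$, and the proof is unchanged. On termination all solutions have their support in $R$, by (2.2). The columns read then determine the entire solution set.

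## 4. A lower bound for linear programs

Lemma 3.1 shows that the solution of a linear program cannot simply be hidden in a small submatrix. Any hard family must also satisfy the dual conditions with few positive prices.

We use $s$ activities, each of which needs $2s$ suppliers. Every activity but one has a defective supplier. An optimal solution runs the sound activity and puts a price on the defective supplier of each of the others. For the solution to be unique and nondegenerate, the constraints of precisely these suppliers must be made tight. We achieve this by encoding their positions in the coefficients of the sound activity, in such a way that half of these coefficients reveal almost nothing.

Fix $s\geqslant4$ and $n\geqslant16s^2$, and put $m=n-6s^2-2s-1$. Then $m\geqslant n/2\geqslant8s^2$. In this section $h$ and $i$ range over $[s]$, and $j$ and $l$ over $[2s]$. By Lagrange interpolation there are rational numbers $G_{ij}$ such that

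$$P(-i)=\sum_jG_{ij}P(j)\quad\text{for every polynomial $P$ of degree less than }2s. \tag{4.1}$$

Put $\gamma=s+1+12s^3\max|G_{ij}|$.

The program has nonnegative variables $g_i$, $f_i$, $x_{il}$ and $u_{il}$. With the abbreviation $U_i=\sum_{h,j}G_{ij}u_{hj}$, it maximizes

$$(2s+1)\sum_i(g_i-f_i)-\sum_{i,l}x_{il}-\gamma\sum_{i,l}u_{il}$$

subject to

$$\sum_ig_i\leqslant\Gamma, \tag{4.2}$$

$$g_i-f_i-x_{il}+2lU_i\leqslant l^2\quad\text{for all }i,l, \tag{4.3}$$

$$\theta_{il}x_{il}-u_{il}\leqslant1\quad\text{for all }i,l. \tag{4.4}$$

The constraints (4.4) are scattered over a block of $m$ rows. Constraint $(i,l)$ occupies row $J(i,l)$, where $J$ is injective, and the other rows of the block read $0\leqslant1$. There are $4s^2+2s$ variables and $m+2s^2+1$ rows, so (2.1) has order $n$. The constant $\Gamma>4s^2$ is chosen below. Only $J$ and the coefficients $\theta_{il}$ vary between instances.

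**Lemma 4.1.** *There is a number $\theta_0>0$, depending only on $s$, with the following property. Let $a\in[s]$, and let $d_i\in[2s]$ for $i\neq a$. Let $P$ be a polynomial of degree less than $2s$ that is positive on $[2s]$ and satisfies $P(-a)=0$ and $P(-i)=d_i$ for $i\neq a$. Suppose that*

$$\theta_{id_i}=2\quad(i\neq a),\qquad\theta_{al}=\frac{1+P(l)}{\Gamma-l^2}\leqslant\theta_0\quad(l\in[2s]).$$

*Then the complementarity problem has a unique solution. This solution is nondegenerate, $|E|=12s-2$, and $a$ is the only index with $g_a>0$.*

**Proof.** Set

$$g_a=\Gamma,\qquad x_{al}=\Gamma-l^2,\qquad u_{al}=P(l),$$

$$x_{id_i}=\tfrac12,\qquad f_i=d_i^2-\tfrac12\qquad(i\neq a),$$

and set all other variables to zero. Exactly $6s-1$ variables are positive. By (4.1), $U_a=0$ and $U_i=d_i$ for $i\neq a$.

Constraint (4.2) is tight. So are (4.3) and (4.4) for the pairs $(a,l)$ and for the pairs $(i,d_i)$ with $i\neq a$. For any other pair, (4.3) has slack $(l-d_i)^2-\frac12>0$ and (4.4) has slack $1$. Thus the point is feasible, with exactly $6s-1$ tight constraints.

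Let $y_0$, $y_{il}$ and $v_{il}$ be the prices of (4.2), (4.3) and (4.4), taken to be zero on all slack constraints. Put $\pi_j=\sum_{i,l}2l\,y_{il}G_{ij}$. The dual equations of the positive variables are

$$y_{id_i}=2s+1,\qquad2v_{id_i}=y_{id_i}-1\qquad(i\neq a),$$

$$y_{al}=1+\theta_{al}v_{al},\qquad y_0=2s+1-\sum_ly_{al},\qquad v_{al}=\gamma+\pi_l.$$

First replace every $\theta_{al}$ by zero. The system is then triangular and nonsingular, with solution

$$y_{id_i}=2s+1,\quad v_{id_i}=s,\quad y_{al}=1,\quad y_0=1,\quad v_{al}=\gamma+\pi_l.$$

Since $\sum_{i,l}y_{il}\leqslant3s^2$, we have $|\pi_l|\leqslant\gamma-s-1$. All $6s-1$ prices are therefore positive. The dual inequalities of the remaining variables hold strictly:

- for $g_i$ with $i\neq a$, we have $y_0+y_{id_i}=2s+2>2s+1$;
- for $f_a$, we have $-\sum_ly_{al}=-2s>-(2s+1)$;
- for $x_{il}$ with $i\neq a$ and $l\neq d_i$, we have $0>-1$;
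- for $u_{il}$ with $i\neq a$, we have $\pi_l-v_{il}\geqslant\pi_l-s>-\gamma$.

The system and these inequalities depend only on $s$, $a$, the $d_i$ and the $\theta_{al}$. By continuity, nonsingularity and all strict inequalities persist for $0\leqslant\theta_{al}\leqslant\theta_0$. There are finitely many choices of $a$ and the $d_i$, so one $\theta_0>0$ serves for all of them.

We have obtained a strictly complementary pair with a nonsingular basis matrix. Lemma 2.1(ii) completes the proof. □

Next we choose the polynomial $P$ so as to hide the $d_i$. Put $\Pi(X)=\prod_i(X+i)$. For $d\in\{0,\dots,2s\}^s$, let $P_d$ be the polynomial of degree less than $s$ with $P_d(-i)=d_i$ for all $i$. Adding a multiple of $\Pi$ does not change these values.

**Lemma 4.2.** *There is a random rational polynomial $N$ of degree less than $s$, taking finitely many values, with the following properties for every $d$.*

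(i) *The polynomial $P_d+\Pi N$ is always positive on $[2s]$.*

(ii) *For every $I\subseteq[2s]$ with $|I|\leqslant s$, the restrictions of $P_d+\Pi N$ and of $\Pi N$ to $I$ have distributions within total variation distance $2^{-2s-3}$.*

**Proof.** For each pair $(d,I)$, interpolation gives a rational polynomial $N_{d,I}$ of degree less than $s$ with $\Pi N_{d,I}=P_d$ on $I$. Let $D$ be a common denominator of all their coefficients. Choose the $s$ coefficients of $N$ independently and uniformly among the multiples of $1/D$ in $[\Lambda,2\Lambda]$, where $\Lambda$ is a large integer.

Then $\Pi N\geqslant\Lambda$ on $[2s]$, which gives (i). On $I$ we have $P_d+\Pi N=\Pi(N+N_{d,I})$. The total variation distance between $N+N_{d,I}$ and $N$ is at most the sum of the absolute values of the coefficients of $N_{d,I}$, divided by $\Lambda$. This gives (ii). □

For a polynomial $P$, write $\phi_l(P)=(1+P(l))/(\Gamma-l^2)$. We now fix an integer $\Gamma>4s^2$ so large that $\phi_l(P_d+\Pi N)\leqslant\theta_0$ for all $l$, all $d$ and all values of $N$.

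The last ingredient bounds the chance of finding a hidden entry.

**Lemma 4.3.** *Let a deterministic algorithm read a random input that involves a random variable $X$. Suppose that, given the other random variables, $X$ is uniform on a set of at least $B$ values, and each read is of one of two kinds. Either its answer does not depend on $X$, or it is a* probe*: it names one value, and its answer is the same for all other values of $X$. Say that $X$ is* found *if a probe names its true value. Then the probability that $X$ is found is at most $2/B$ times the expected number of probes.*

**Proof.** Fix the other variables, and let $X$ have $B'\geqslant B$ possible values. Until $X$ is found, the algorithm follows one fixed path. Suppose this path probes $\nu$ distinct possible values. Then $X$ is found with probability $\nu/B'$, and the expected number of probes is at least

$$\frac{1+2+\dots+\nu+(B'-\nu)\nu}{B'}\geqslant\frac\nu2.\qquad\square$$

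**Theorem 4.1.** *Let $s\geqslant4$ and $n\geqslant16s^2$. There is a finite family of rational problems of the form* (2.1), *all of order $n$ and with the same $q$, each having a unique nondegenerate solution and $|E|=12s-2$, with the following property. If a randomized algorithm reads at most $t$ entries and solves each member with probability at least $\frac23$, then $t\geqslant ns^2/192$.*

**Proof.** Choose independently a uniform injection $J$, uniform indices $d_1,\dots,d_s\in[2s]$, copies $N_1,\dots,N_s$ of $N$, and a uniform index $a\in[s]$. Let $\bar d$ be the vector $d$ with its $a$th component replaced by zero. We define three instances.

*Instance 1.* For all $i$, let $\theta_{id_i}=2$ and $\theta_{il}=\phi_l(\Pi N_i)$ for $l\neq d_i$.

*Instance 2.* As Instance 1, except that $\theta_{al}=\phi_l(\Pi N_a)$ for all $l$.

*Instance 3.* As Instance 1, except that $\theta_{al}=\phi_l(P_{\bar d}+\Pi N_a)$ for all $l$.

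The family consists of the possible values of Instance 3. By Lemma 4.1 its members have the stated properties, and the solution determines $a$. We may therefore regard the algorithm as naming an index in $[s]$. On other inputs it is stopped after $t$ reads. Fix its random choices.

A read in the block of $m$ rows, in the column of $x_{il}$ or of $u_{il}$, is a probe of $J(i,l)$. The coefficient $\theta_{il}$ is seen only if $J(i,l)$ is found. All other entries of the constraint matrix are the same in every instance. Let $\mathscr E$ be the event that the algorithm finds at most $s/4$ of the positions $J(a,l)$ and does not name $a$. We bound its probability in each instance in turn.

*Case 1.* Given the other variables, $J(i,l)$ is uniform on $m-2s^2+1\geqslant m/2$ rows. By Lemma 4.3, the expected total number of positions found in Instance 1 is at most $4t/m$. This instance does not depend on $a$. Hence $a$ is named with probability at most $1/s\leqslant\frac14$, and the expected number of positions $J(a,l)$ found is at most $4t/(ms)$. Markov's inequality gives

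$$\Pr\nolimits_1(\mathscr E)\geqslant\frac34-\frac{16t}{ms^2}.$$

*Case 2.* The runs on Instances 1 and 2 agree until $J(a,d_a)$ is found. Suppose $\mathscr E$ occurs in the first run but not in the second. Then in both runs $J(a,d_a)$ is among the first $\lfloor s/4\rfloor$ positions $J(a,l)$ found. Instance 2 does not depend on $d_a$, which is uniform on $2s$ values, so this has probability at most $\frac18$. Thus

$$\Pr\nolimits_2(\mathscr E)\geqslant\Pr\nolimits_1(\mathscr E)-\tfrac18.$$

*Case 3.* Fix everything except $N_a$. Split $\mathscr E$ into events $\mathscr E_I$ according to the set $I$ of indices $l$ for which $J(a,l)$ is found. Whether $\mathscr E_I$ occurs is determined by the coefficients $\theta_{al}$ with $l\in I$, since a run that finds exactly $I$ sees none of the others. There are at most $2^{2s}$ sets $I$, each of size at most $s/4$. By Lemma 4.2(ii),

$$\Pr\nolimits_3(\mathscr E)\geqslant\Pr\nolimits_2(\mathscr E)-\tfrac18.$$

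Averaging over its random choices, we see that the algorithm fails on Instance 3 with probability at least $\frac12-16t/(ms^2)$. This must be at most $\frac13$. Hence $t\geqslant ms^2/96\geqslant ns^2/192$. □

## 5. Some examples

The first example shows that the term $r$ is needed even when only two indices are wrong. The other two apply the results to games and to pivoting algorithms.

**Example 5.1.** Let $4\leqslant r\leqslant n$, and put $\rho=r-2$, $\delta=1/\rho$ and $q=-(1,\dots,1)^{\mathrm T}$. Give each index $i\in[n]$ an independent uniform class $\kappa(i)\in[\rho]$. Let $M^0_{ij}=2$ if $\kappa(i)=\kappa(j)$, and $M^0_{ij}=1$ otherwise.

Now choose a uniform pair $\{a,b\}$ and move $a$ and $b$ into two new classes of their own. Define $M$ from the new classes by the same rule, except that $M_{ab}=M_{ba}=-\delta$. Then $M$ is symmetric and has rank at most $r$.

For a vector $z$, let $\sigma$ be the sum of all its components, and let $\sigma_1,\dots,\sigma_\rho$ be the sums over the original classes, omitting $a$ and $b$. Put $Z=\sigma^2+\sum_c\sigma_c^2$. Then

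$$z^{\mathrm T}Mz=Z+(z_a-z_b)^2-2\delta z_az_b.$$

Since $z_a+z_b=\sigma-\sum_c\sigma_c$, the Cauchy–Schwarz inequality gives $4z_az_b\leqslant(z_a+z_b)^2\leqslant(\rho+1)Z$. Therefore

$$z^{\mathrm T}Mz\geqslant\tfrac14Z+(z_a-z_b)^2\geqslant0. \tag{5.1}$$

Let $z_a=z_b=1/(2-\delta)$, with all other components zero. Then $w_a=w_b=0$, and $w_j=\delta/(2-\delta)>0$ for every other $j$. By Lemma 2.1 this is the only solution, and $E=\{a,b\}$.

Run an algorithm with at most $t$ reads on $M^0$, which does not depend on $\{a,b\}$. An off-diagonal read $(i,j)$ probes both $\kappa(i)$ and $\kappa(j)$. By Lemma 4.3, the expected number of indices whose class is found is at most $4t/\rho$. The run on $M$ is the same unless the class of $a$ or $b$ is found, or one of the entries $(a,b)$ and $(b,a)$ is read. Hence the probability of solving LCP$(q,M)$ is at most

$$\frac{8t}{\rho n}+\frac{t+1}{\binom n2}\leqslant\frac{12t}{\rho n}+\frac16.$$

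Success with probability $\frac23$ requires $t\geqslant(r-2)n/24$.

As a variant, take $\rho=n-2$ and give every index its own class. By (5.1), $M$ is then positive definite. It differs from a fixed matrix only in the entries $(a,b)$ and $(b,a)$. So a strictly convex quadratic program with $|E|=2$ can require $\frac23\binom n2-1$ reads.

**Proof of Theorem 2.1.** The upper bound follows from Theorem 3.1 and Markov's inequality, together with the trivial bound $n^2$. For the lower bound, apply Theorem 4.1 with $s=\min\{\lfloor k/12\rfloor,\lfloor\sqrt n/4\rfloor\}\geqslant4$. This gives a bound of order $n\min\{n,k^2\}$, which suffices when $r<4$. For $r\geqslant4$, Example 5.1 gives a bound of order $nr$, and we take the larger of the two. □

**Example 5.2.** Consider an $n\times n$ zero-sum game $A$, with the row player maximizing, in which at most $k$ rows and $k$ columns are used in equilibria. Read one row, and add a constant to all payoffs so as to make this row positive. The value of the game is then positive. Up to scaling, the optimal strategies are the solutions of $\max\{\mathbf1^{\mathrm T}\xi\mid A\xi\leqslant\mathbf1,\ \xi\geqslant0\}$ and of its dual. By strict complementarity, $|E|\leqslant2k$. So Theorem 3.1 and the remark after it apply.

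Conversely, let LCP$(q,M)$ be a problem from Theorem 4.1, with solution $z^*$, and form the symmetric game

$$\begin{pmatrix}M&q\\-q^{\mathrm T}&0\end{pmatrix}.$$

After normalization, $(z^*,1)$ is an optimal strategy. By complementary slackness, every optimal strategy $(z,\tau)$ has $\operatorname{supp}z\subseteq E$ and $M_{EE}z_E+\tau q_E=0$. Hence $z=\tau z^*$. The equilibrium is thus unique, has supports of size $|E|+1$, and determines $z^*$. We have proved the following result.

**Theorem 5.1.** *In an $n\times n$ zero-sum game in which at most $k\leqslant n$ strategies of each player are used in equilibria, all equilibria can be found from an expected $O(n\min\{n,k^2\log(en/k)\})$ payoffs. For $k\geqslant49$ and $n\geqslant257$, finding one equilibrium with probability $\frac23$ requires $\Omega(n\min\{n,k^2\})$ payoffs in the worst case, even if the equilibrium is unique.* □

It is necessary here to count all strategies used in equilibria. Let one row consist of ones, and let every other row consist of ones except for a single zero in a random position. This game has pure equilibria, yet by Lemma 4.3 finding the special row takes order $n^2$ reads (compare [8]).

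**Example 5.3.** Consider a pivoting algorithm that begins at the starting basis, possibly with artificial columns that do not depend on $M$. Suppose that in each step it sees only the current basic solution and one row and one column of the current tableau, in which it may then pivot.

Such a step can be simulated by reading at most one new row and one new column of $M$. Indeed, the basis matrix consists of unit vectors, artificial columns and columns of $M$ already read. So the basic solution is known, and a tableau column needs only the corresponding column of $M$. A tableau row is a combination of the original rows whose $w$-variables have left the basis and at most one further row.

By Theorem 2.1, for $k\geqslant48$ and $n\geqslant256$ every such algorithm needs $\Omega(\min\{n,k^2+r\})$ steps in the worst case, whatever its pivot rule. This covers Lemke's algorithm with any covering vector independent of $M$. It also covers the algorithm of [12] with a starting point and rays independent of $M$, provided that the columns on the support of the starting point are counted as well. It does not cover rules that examine the whole tableau, such as steepest edge.

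Two questions remain open. The first is whether the logarithm in Theorem 2.1 can be removed. The second is whether a number of rows and columns polynomial in $k$ and $\log n$ suffices for linear programs when the running time must be polynomial for all $k$. Theorem 3.1 shows that any obstacle to this would have to be computational.
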